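# Memory Requirements for the Convergence of Stochastic Search Algorithms to Gap-Free Pareto Front Approximations

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how much memory a stochastic search algorithm needs for its archive to end up within Hausdorff distance $\Delta$ of the Pareto front. The $k$ objectives are continuous on a compact domain and scaled to $[0,1]$, every weak Pareto point is a Pareto point, and the generator visits every open set infinitely often.

For $k=2$, an archive of $8/\Delta+2$ points suffices. For $k\ge3$, no archiver with a fixed number of points and auxiliary bits attains any $\Delta<1$ with probability one on all problems, even under uniform random search.

Suppose now that all solutions farther than $\Delta\le 1/6$ from the front can be improved by a known margin $\delta\le\Delta$ in every objective. For fixed $k$, the optimal memory of a deterministic archiver is then of order $\Delta^{-1}\delta^{-(k-2)}$. A randomized archiver needs only $O(\Delta^{-(k-1)})$ points and $O(\Delta^{-(k-1)}\log(1/\delta))$ bits, provided that the generator is independent of its coins. This follows from a general equivalence between memory in the limit and nondeterministic space.

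The lower bounds use finite domains. For finite-state archivers we also prove lower bounds on an interval. No convergence rates are claimed.

**Key-words:** multi-objective optimization, convergence, archiving, Hausdorff distance, space complexity.

## 1 Introduction

A finite approximation of a Pareto front should show the decision maker every part of the front, and it should contain nothing that is far from the front. These two demands say that the approximation is close to the front in the Hausdorff distance. A stochastic search algorithm has to meet them with an archive of limited size.

For the weaker goal of $\epsilon$-dominance, bounded archives are known to suffice. This was shown by Laumanns et al. [13], and for continuous problems by Schütze, Laumanns, Coello Coello, Dellnitz and Talbi [16]. Archives of fixed size are treated in [12], and [14] is a survey. However, an $\epsilon$-Pareto set can miss large flat parts of the front. Remark 4.2(b) of [16] notes that the limit archive is a $d_\Delta$-representation (cf. [15]) only for the trivial value of $\Delta$, the range of the objectives. It asks for archiving strategies that reach a prescribed smaller value.

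The question was pursued in [17], where a distance test is added to the acceptance rule, and in [6], where a capacity is enforced by enlarging $\Delta$ during the run. To our knowledge, the memory that is *necessary* for a prescribed Hausdorff accuracy has not been determined. The familiar impossibility results concern guarantees at every time step [10], or rules that never decrease the hypervolume [2]. They do not restrict what an arbitrary rule can achieve in the limit.

This paper answers the question for problems whose weak Pareto points are all Pareto points, as assumed in [16, Theorem 3.5]. An archiver may store solutions and bits and follow any rule, but it has no free iteration counter.

* With two objectives, a capacity depending only on $\Delta$ suffices (Theorem 3.1). With three or more, no fixed capacity improves on the trivial value of $\Delta$, already on finite domains (Theorem 4.3). The nadir point cannot be found either.
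* Capacity must therefore depend on the margin $\delta$ by which remote solutions are dominated. For deterministic archivers, and for archivers whose state comes to rest, the exact order is $\Delta^{-1}\delta^{-(k-2)}$ for fixed $k$ (Theorems 3.1 and 4.2).
* A randomized archiver whose internal registers keep moving reduces the dependence on $\delta$ to $\log(1/\delta)$, for every recurrent generator that is independent of its coins (Theorem 3.4).
* More generally, on a finite grid, the memory needed to reach a selection in the limit equals the nondeterministic workspace needed to make it offline. This holds up to a constant factor and a logarithmic term (Theorems 3.3 and 5.1).

Several ingredients are borrowed. Our first archiver solves $\epsilon$-constraint subproblems and treats one objective exactly, as in [7]. Lemma 4.1 adapts fooling set and crossing sequence arguments [11]. Certifying absence by counting is the idea of Immerman [9] and Szelepcsényi [18]. Stabilizing computation has been related to nondeterministic space for population protocols [1, 5], but there the scheduler is random or globally fair. An arbitrary recurrent generator is neither, and Lemma 3.2 bridges this gap. Space-bounded learning in the limit is studied, for a different task, in [4].

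## 2 Background

A *problem* consists of a nonempty compact set $Q$ in a Euclidean space and a continuous map $F=(f_1,\dots,f_k):Q\to[0,1]^k$, $k\ge2$, to be minimized. Let $Y=F(Q)$. The *Pareto front* $Y^*$ is the set of minimal elements of $Y$ in the componentwise order. By compactness, every $y\in Y$ satisfies $y^*\le y$ for some $y^*\in Y^*$.

We write $y'<y$ for strict inequality in all components, and $\mathbf 1=(1,\dots,1)$. Distances refer to the maximum norm, and $d_H$ is the Hausdorff distance, with $d_H(\emptyset,Y^*)=\infty$. Logarithms are binary.

**Definition 2.1** A *generator* is a random sequence $x_1,x_2,\dots$ in $Q$, independent of the coins of the archiver, such that with probability one

$$\text{every nonempty relatively open subset of } Q \text{ contains } x_l \text{ for infinitely many } l. \tag{1}$$

Populations are read one point at a time. If $Q$ has no isolated points, (1) is equivalent to the hitting assumption of [16], where the generator also does not read the archive. For finite $Q$ it is the usual recurrence assumption [14].

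**Definition 2.2** An *archiver of capacity $(M,B)$* has states $(W,\sigma)$, where $W$ is a set of at most $M$ evaluated points $(x,F(x))$ and $\sigma\in\{0,1\}^B$. It starts in $(\emptyset,0)$. On receiving an evaluated point $p$, it draws a state $(W',\sigma')$ with $W'\subset W\cup\{p\}$ from a distribution that depends only on $(W,\sigma,p)$. Each state determines an *archive* $A\subset W$, and $A_l$ denotes the archive after $l$ steps. The archiver is

(a) *plain* if $B=0$ and $A=W$;

(b) *resting* if its state is almost surely eventually constant under independent uniform sampling of any finite domain;

(c) *$\Delta$-gap-free*, for a given problem and generator, if almost surely $d_H(F(A_l),Y^*)\le\Delta$ for all sufficiently large $l$.

Points are stored exactly, and the update rule need not be computable. The archivers of [16] are plain, deterministic and resting.

We consider the following two conditions on a problem:

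$$\forall y\in Y\setminus Y^*\ \ \exists y'\in Y:\quad y'<y, \tag{W}$$

$$\forall y\in Y \text{ with } \operatorname{dist}(y,Y^*)>\Delta\ \ \exists y'\in Y:\quad y'\le y-\delta\mathbf 1. \tag{2}$$

Condition (W) says that all weak Pareto points are Pareto points. Let $\mathcal P(\Delta,\delta)$ be the class of problems satisfying (2). A small *margin* $\delta$ allows for dominance-resistant solutions [8].

**Lemma 2.3** If (W) holds, then for each $\Delta>0$ the problem belongs to $\mathcal P(\Delta,\delta)$ for all sufficiently small $\delta>0$.

*Proof:* The function $y\mapsto\max_{y'\in Y}\min_i(y_i-y_i')$, also used in [16], is continuous. By (W) it is positive on the compact set $\{y\in Y:\operatorname{dist}(y,Y^*)\ge\Delta\}$. ∎

## 3 The Algorithms

### 3.1 A deterministic archiver

Let $0<\delta\le\Delta\le1$ and $r=\Delta/2$. The *cells* are the boxes $C(c)=\prod_i[c_i,c_i+r)$ with $c\in(r\mathbb Z\cap[0,1])^k$. Cells whose corners differ by a multiple of $r\mathbf 1$ form a *diagonal*. There are at most $k(1/r+1)^{k-1}$ diagonals.

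The archiver keeps one representative per diagonal. It also keeps guards, which expose candidates that are dominated from far away.

For each objective $i$ fix another objective $j=j(i)$. A *post* is a triple $\pi=(i,t,b)$, where $t\in r\mathbb Z\cap(0,1]$ and $b_\nu\in\delta\mathbb Z\cap(0,1]$ for the $k-2$ indices $\nu\notin\{i,j\}$. For $Z\subset[0,1]^k$ put

$$R_\pi=\{y: y_i<t,\ y_\nu<b_\nu\ \forall\nu\notin\{i,j\}\},\qquad v_\pi(Z)=\inf\{y_j:y\in Z\cap R_\pi\},$$

with $v_\pi(Z)=2$ if the intersection is empty. For a cell $C(c)$, let $\psi^c_Z(y)$ be the minimum of $1$ and of the numbers

$$\max\Big\{v_\pi(Z)-y_j,\ \max_{\nu\notin\{i,j\}}(b_\nu-y_\nu)\Big\},\qquad \pi=(i,t,b),\quad t\le c_i-r.$$

For $k=2$ the inner maximum is omitted. The function $\psi^c_Z$ is 1-Lipschitz. Ties in Algorithm 1 are broken by the lexicographic order on $Q$.

> **Algorithm 1** $A:=ArchiveUpdateGuard(p,A_0)$
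>
> 1. $V:=A_0\cup\{p\}$, $Z:=F(V)$, $A:=\emptyset$.
> 2. For each post $\pi$ with $Z\cap R_\pi\neq\emptyset$, add to $A$ a point $a\in V$ with $F(a)\in R_\pi$ and $f_j(a)=v_\pi(Z)$. This is the *guard* of $\pi$.
> 3. For each diagonal, consider the $a\in V$ such that $F(a)$ lies in a cell $C(c)$ of the diagonal and $\psi^c_Z(F(a))>0$. If there are any, add to $A$ one with lowest $c$ and, subject to this, largest $\psi^c_Z(F(a))$. This is the *representative* of the diagonal.

**Theorem 3.1** Algorithm 1 is a plain, deterministic, resting archiver with

$$|A_l|\le \frac{2k}{\Delta\,\delta^{k-2}}+k\Big(\frac2\Delta+1\Big)^{k-1}\quad\text{for all } l.$$

It is $\Delta$-gap-free for every problem in $\mathcal P(\Delta,\delta)$ and every generator. For $k=2$ it does not depend on $\delta$, stores at most $8/\Delta+2$ points, and is $\Delta$-gap-free for every problem satisfying (W).

*Proof:* The size bound counts posts and diagonals.

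Fix a sequence satisfying (1). Let $v_{\pi,l}$ and $\psi^c_l$ be the quantities used in step $l$. By line 2, $v_{\pi,l}=v_\pi(\{F(x_1),\dots,F(x_l)\})$. Since $R_\pi$ is open, (1) shows that

$$\rho_l:=\sum_\pi\big(v_{\pi,l}-v_\pi(Y)\big)$$

decreases to $0$. From the definition of $\psi$,

$$\psi^c_l\ge\psi^c_Y,\qquad \psi^c_{l+1}\ge\psi^c_l-(\rho_l-\rho_{l+1}). \tag{3}$$

*The archive is close to the front.* Let $\rho_l<\delta$. Let $a$ be the guard of $\pi$, so that $f_j(a)<v_\pi(Y)+\delta$. A point $y'\in Y$ with $y'\le F(a)-\delta\mathbf 1$ would lie in $R_\pi$ and have $y'_j<v_\pi(Y)$, which is impossible. By (2), $F(a)$ is within $\Delta$ of $Y^*$.

Next let $y\in Y\cap C(c)$ have distance greater than $\Delta=2r$ from $Y^*$. By (2) there is $y^*\in Y^*$ with $y^*\le y-\delta\mathbf 1$. For some $i$ we have

$$0\le y_i^*<y_i-2r<c_i-r=:t.$$

Let $b_\nu$ be the multiple of $\delta$ in $(y^*_\nu,y^*_\nu+\delta]$, so that $b_\nu\le y_\nu$. Then $\pi=(i,t,b)$ is a post with $y^*\in R_\pi$, and $v_{\pi,l}<y_j^*+\delta\le y_j$. Hence $\psi^c_l(y)\le0$, and $y$ is not the image of a representative.

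*The front is close to the archive.* Call a cell *essential* if it contains a subsequence of $(F(x_l))$ converging to a point of $Y^*$. By (1), the closures of the essential cells cover $Y^*$. As there are finitely many cells, it suffices to show that each essential cell meets $F(A_l)$ for all large $l$.

Let $C(c)$ be essential, with limit point $y^*\ge c$. No lower cell of its diagonal meets $Y$, since the points of such a cell are $<c\le y^*$.

We claim that $\gamma:=\psi^c_Y(y^*)>0$. Otherwise there is a post with $t\le c_i-r$, $v_\pi(Y)\le y_j^*$ and $b_\nu\le y^*_\nu$ for all $\nu$. By compactness, some $y'\in Y$ in the closure of $R_\pi$ has $y'_j=v_\pi(Y)$. Then $y'\le y^*$ and $y_i'\le t<y_i^*$, which contradicts $y^*\in Y^*$.

Choose $l_0$ with $\rho_{l_0}<\gamma/2$, $F(x_{l_0})\in C(c)$ and $\|F(x_{l_0})-y^*\|\le\gamma/2$. By (3), $\psi^c_{l_0}(F(x_{l_0}))>\rho_{l_0}$. Suppose that in step $l$ the set $V$ contains a point $a$ with

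$$F(a)\in C(c),\qquad \psi_l^c(F(a))>\rho_l.$$

Then the representative chosen in line 3 has these two properties as well. By (3), it still has them in step $l+1$. By induction, $C(c)$ meets $F(A_l)$ for all $l\ge l_0$.

*Remaining claims.* On a finite domain, $\psi^c_l$ stops changing once all points have appeared. From then on each guard and representative can only improve in a fixed total order, so the archiver is resting. For $k=2$ the posts have no component $b$, and Lemma 2.3 applies. ∎

### 3.2 A randomized archiver

The guards describe part of $Y$ at resolution $\delta$. The second archiver stores no such description and uses the input sequence itself as a read-only memory. The difficulty is that (1) does not bound the time for which a point may stay away.

Let $U$ be a totally ordered alphabet with $L\ge2$ letters. A sequence $w_1,w_2,\dots$ over $U$ is *recurrent* if every letter that occurs does so infinitely often. Let $G\subset U$ be the set of these letters. Algorithm 2 cuts the sequence into *phases* and emits at most one letter per phase.

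> **Algorithm 2** $Mix$. Start with $c:=\bot$ and repeat:
>
> 1. Draw $a,b$ independently and uniformly from $U\cup\{\bot\}$.
> 2. If $c=\bot$, read one letter. Otherwise read up to and including the next occurrence of $c$.
> 3. If $a$ was read in this phase, emit $a$.
> 4. If $b$ was read in this phase, set $c:=b$. Otherwise set $c:=\bot$.

This takes $O(\log L)$ bits. On a recurrent input every phase ends, because $c\in G\cup\{\bot\}$. Only letters of $G$ are emitted.

**Lemma 3.2** For every recurrent input, almost surely every finite word over $G$ occurs infinitely often as a block of consecutive emitted letters.

*Proof:* For a time $\tau$, let $\lambda(\tau)$ be the letter of $G$ whose first occurrence after $\tau$ comes last. A phase that begins at time $\tau+1$ with $c=\lambda(\tau)$ is *full*, meaning that it contains all of $G$. Note that the extent of a phase is determined before its letters $a,b$ are drawn.

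Fix a word $g_1\dots g_d$ over $G$. Condition on the history up to the beginning of some phase, and let $t$ be the time at which this phase will end. Choose $\tau$ such that all of $G$ occurs in $(t,\tau]$. Let $u$ be the last occurrence of $\lambda(\tau)$ in this interval. Then $u>t$ and $\lambda(u)=w_u$.

Call a time *critical* if it is the last occurrence of some letter in $[1,u]$. There are at most $L$ critical times, and $u$ is one of them. From the current phase on, require that

* $b=\bot$ in every phase that contains a critical time and ends before $u$;
* $b=w_u$ in a phase that ends at $u$.

These requirements concern at most $L$ draws. Suppose that they are met, and consider a phase ending before $u$. If the next phase has $c=\bot$, it has length one. Otherwise $c$ occurred in a phase without critical times, so $c$ occurs again after that phase and no later than $u$. In both cases the next phase ends no later than $u$. Hence some phase ends exactly at $u$, and the phase after it is full.

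In that phase and the following $d-1$ phases, require $a=g_1,\dots,g_d$ in turn, and require $b=\lambda(\tau')$, where $\tau'$ is the end of the phase in question. By induction all these phases are full, and the word is emitted.

At most $L+2d$ draws are prescribed, and each prescribed value is determined before the draw is made. The attempt therefore succeeds with conditional probability at least $(L+1)^{-(L+2d)}$. It is decided after finitely many phases and can be repeated from any history. So it succeeds infinitely often almost surely. Finally, there are only countably many words. ∎

A *task* specifies, for each nonempty $G\subset U$, which answers are *acceptable*.

A *selection program* is a finite directed multigraph with a start node. Each edge carries a test "$g\in G$" or "$g\notin G$", and certain *answer nodes* are labelled with answers. The program *solves* the task if, for each nonempty $G$, some answer node is reachable from the start along edges with true tests, and all answers so reachable are acceptable. Its *space* is the logarithm of the number of nodes.

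This is a nondeterministic branching program. In particular, an offline procedure that can test membership in $G$, and whose configuration fits into $\kappa$ bits, is a selection program of space at most $\kappa$.

A *stream automaton* is a probabilistic finite automaton over $U$ whose states are labelled with an answer or a blank. It *solves* the task on a given input if its label almost surely becomes constant and acceptable.

Given a selection program, Algorithm 3 processes the letters emitted by $Mix$. It splits them into *runs*, that is, maximal strictly increasing blocks.

> **Algorithm 3** $Count$. Start with $n^*:=0$ and $v:=$ start node. For each run:
>
> 1. Draw $e$ uniformly from the set consisting of all edges and the symbol *restart*.
> 2. Read the run. Record its length $n$, and whether it contains the letter tested by $e$.
> 3. If $n>n^*$, set $n^*:=n$ and $v:=$ start node.
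> 4. Otherwise, if $n=n^*$ and $v$ is not an answer node: if $e$ is *restart*, set $v:=$ start node; if $e$ leaves $v$ and its test is true for the set of letters of the run, move $v$ along $e$.
>
> The label is the answer at $v$, or blank if $v$ is not an answer node.

**Theorem 3.3** If a selection program of space $\kappa$ solves a task, then a stream automaton with $O(\kappa+\log L)$ bits solves it on every recurrent input.

*Proof:* Compose Algorithms 2 and 3. After deleting duplicate edges there are at most $2L\cdot4^\kappa$ edges. Runs are detected by keeping the last emitted letter. So the number of bits is as stated.

Condition on the emitted sequence, which is independent of the draws in $Count$. A run has at most $|G|$ letters, with equality exactly if it lists $G$. By Lemma 3.2 there are infinitely many such complete runs. The first of them sets $n^*=|G|$ and resets $v$.

From then on only complete runs change $v$, and all tests are evaluated correctly. Thus $v$ is always reachable from the start along true edges.

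Fix a path of true edges from the start to an answer node. If successive complete runs draw *restart* and then the edges of this path, $v$ arrives at an answer node. The draws are independent and uniform, so this happens almost surely. The answer is acceptable and is never changed. ∎

We now turn this automaton into an archiver. Let $0<h\le1/2$ and $U=(h\mathbb Z\cap[0,1])^k$. Each generated point $x$ feeds to the automaton all $g\in U$ with $\|F(x)-g\|<h$. There is at least one such $g$. Since these conditions are open, (1) makes the resulting sequence recurrent, with

$$G=\{g\in U:\operatorname{dist}(g,Y)<h\}.$$

By independence, we may condition on this sequence and apply Theorem 3.3.

The answers will be sets $S\subset U$ with $1\le|S|\le N$, and acceptable answers will be subsets of $G$. Keep one flag for each element of the current answer. Whenever the label changes, clear the flags and empty the archive. Whenever a generated point is at distance less than $h$ from some unflagged elements of $S$, store it and flag them.

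For a program of space $\kappa$, this archiver has capacity $(N,\,N+O(\kappa+k\log(1/h)))$. Almost surely its archive is eventually a constant set $A_\infty$, and for some acceptable $S$,

$$|A_\infty|\le|S|,\qquad d_H(F(A_\infty),S)<h. \tag{4}$$

Let $G^*$ be the nonempty set of those $g\in G$ for which no $g'\in G$ satisfies $g'\le g-2h\mathbf 1$. If $y\in Y$, $g\in U$ and $\|y-g\|<h$, then

$$y\in Y^*\ \Longrightarrow\ g\in G^*\ \Longrightarrow\ \text{no } y'\in Y \text{ satisfies } y'\le y-4h\mathbf 1. \tag{5}$$

For the first implication, suppose that $g'\in G$ and $g'\le g-2h\mathbf 1$. Then any $y'\in Y$ with $\|y'-g'\|<h$ satisfies $y'<y$. For the second, suppose that $y'\le y-4h\mathbf 1$. Then any $g'\in U$ with $\|y'-g'\|<h$ lies in $G$ and satisfies $g'<g-2h\mathbf 1$.

**Theorem 3.4** Let $0<\delta\le\Delta\le1$ and $N=\lfloor 2k(2/\Delta+1)^{k-1}\rfloor$. There is a randomized archiver of capacity $(N,\,O(Nk\log(8/\delta)))$ that is $\Delta$-gap-free for every problem in $\mathcal P(\Delta,\delta)$ and every generator. Almost surely its archive is eventually constant, and the images of its members are then at least $\Delta/4$ apart.

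*Proof:* Let $h=\delta/8$. Declare $S$ acceptable if it is a maximal subset of $G^*$ whose points have pairwise distances greater than $r=\Delta/2$.

A cell of Section 3.1 contains at most one point of such a set. Points in nonadjacent cells of one diagonal differ by more than $r\ge2h$ in every component, so $G^*$ meets at most two cells per diagonal. Hence $|S|\le N$.

A greedy scan of $U$ finds an acceptable $S$, with membership in $G^*$ tested by an inner scan. It holds $N+O(1)$ letters, so $\kappa=O(Nk\log(1/h))$.

By (4), (5) and (2), every point of $F(A_\infty)$ is within $\Delta$ of $Y^*$. By (5), maximality and (4), every point of $Y^*$ is within $h+r+h\le\Delta$ of $F(A_\infty)$. Distinct archive members flagged distinct elements of $S$, so their images are at least $r-2h\ge\Delta/4$ apart. ∎

## 4 Bounds on the Archive Sizes

All lower bounds use pairs of points $z_\alpha<q_\alpha$ such that points of different pairs are incomparable and every $q_\alpha$ is far from every $z_\beta$. Each nonempty finite set of these points is a problem, with $F$ the identity, and it satisfies (W).

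For an index set $S$ let $Y_S=\{z_\alpha,q_\alpha:\alpha\in S\}$. Call a state *alert* if its archive contains some $q_\alpha$. A gap-free archiver must obey two rules:

* On $Y_S$ it is eventually never alert.
* On a problem containing some $q_\alpha$ without $z_\alpha$, it is eventually always alert.

A *move* is a triple (state, input, next state) of positive transition probability. We use the fact that a finite Markov chain almost surely enters a closed communicating class and then visits all its states infinitely often.

Let $0<\delta\le\Delta\le1/6$, $E=\lfloor1/(6\Delta)\rfloor$ and $D=\lceil1/(4k\delta)\rceil$. The indices are the integer vectors $\alpha=(j,u_1,\dots,u_{k-2})$ with $0\le j<E$ and $0\le u_\nu<D$. Their number is

$$m=ED^{k-2}\ge\frac1{12\Delta\,(4k\delta)^{k-2}}.$$

Define $u_{k-1}\ge0$ by $j+\sum_{\nu=1}^{k-1}u_\nu=(k-2)(D-1)+E-1$, and put

$$z_\alpha=(2\delta u_1,\dots,2\delta u_{k-1},6\Delta j),\qquad q_\alpha=z_\alpha+(\delta,\dots,\delta,3\Delta). \tag{6}$$

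We have $2\delta u_\nu\le\frac12+\frac13-2\delta$ and $6\Delta j\le1-6\Delta$. Hence $0\le z_\alpha$ and $q_\alpha+\delta\mathbf 1<\mathbf 1$. The last component gives $\|q_\alpha-z_\beta\|\ge3\Delta$ for all $\alpha,\beta$.

For $\alpha\ne\beta$, no point of pair $\alpha$ is below a point of pair $\beta$. If $j(\alpha)>j(\beta)$, the last component shows this. Otherwise $\sum u_\nu(\alpha)\ge\sum u_\nu(\beta)$ and $u(\alpha)\ne u(\beta)$. Then $u_\nu(\alpha)\ge u_\nu(\beta)+1$ for some $\nu$, and component $\nu$ shows it.

Finally, $z_\alpha\le q_\alpha-\delta\mathbf 1$. So every problem formed from the points (6) belongs to $\mathcal P(\Delta,\delta)$.

**Lemma 4.1** Let an archiver have $K$ states involving only the points (6).

(a) If it is deterministic and $\Delta$-gap-free on all these problems for every generator, then $K^2\ge2^m-1$.

(b) If it is resting and $\Delta$-gap-free on all these problems under uniform sampling, then $K\ge2^m-1$.

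(c) If it is $\Delta$-gap-free on all these problems under uniform sampling, then $K\ge m$.

*Proof:* (a) For $S\ne\emptyset$, let the words $\mathbf q_S$ and $\mathbf z_S$ list the $q_\alpha$ and the $z_\alpha$ with $\alpha\in S$. Put $\mathbf w_S=\mathbf q_S\mathbf z_S$. Repeating $\mathbf w_S$ forever is a generator for $Y_S$. Since $K$ is finite, there are $a,b\ge1$ such that $\mathbf w_S^a$ leads to a state $s_S$, and $\mathbf w_S^b$ leads from $s_S$ back to $s_S$. This state recurs, so it is not alert. Let $t_S$ be the state reached from $s_S$ by $\mathbf q_S$.

Suppose that $(s_S,t_S)=(s_T,t_T)$ with $S\ne T$, say $T\not\subset S$. Then $\mathbf q_T$ and $\mathbf q_S$ have the same effect on $s_S$. Hence the input

$$\mathbf w_S^a\,\big(\mathbf w_S^b\ \mathbf q_T\,\mathbf z_S\,\mathbf w_S^{b-1}\big)^\infty$$

passes through $s_S$ infinitely often. But this input is a generator for $Y_S\cup\{q_\alpha:\alpha\in T\}$, where the archiver must eventually stay alert. So $S\mapsto(s_S,t_S)$ is injective.

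(b) On $Y_S$, some absorbing state $s_S$ is reached with positive probability, and it is not alert. Suppose that $s_S=s_T$ and $\alpha\in T\setminus S$. On $Y_S\cup\{q_\alpha\}$ this state is again reached with positive probability and is never left. This is a contradiction, so $S\mapsto s_S$ is injective.

(c) Take index sets $S_1\subset\dots\subset S_m$ with $|S_n|=n$. Let $s_n$ belong to a reachable closed communicating class of the chain for $Y_{S_n}$. No state of that class is alert. Suppose that $s_n=s_{n'}$ with $n<n'$, and choose $\alpha\in S_{n'}\setminus S_n$. On $Y_{S_n}\cup\{q_\alpha\}$, the archiver reaches $s_n$ with positive probability. It then stays in the class chosen for $n'$, which is a contradiction. ∎

**Theorem 4.2** Let $0<\delta\le\Delta\le1/6$. Consider the finite problems in $\mathcal P(\Delta,\delta)$ that have injective $F$ and satisfy (W). Suppose that an archiver of capacity $(M,B)$ is either

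* deterministic and $\Delta$-gap-free on all of them for every generator, or
* resting and $\Delta$-gap-free on all of them under uniform sampling.

Then

$$4M+B\ \ge\ \frac{1}{48\,\Delta\,(4k\delta)^{k-2}}.$$

Thus, for fixed $k$, the least possible $M+B$ in either class is $\Theta(\Delta^{-1}\delta^{-(k-2)})$, and Algorithm 1 attains this order.

*Proof:* We have

$$K\le2^B\sum_{i\le M}\binom{2m}{i}\le2^B\,16^M\,(17/16)^{2m}\le2^{B+4M+0.175m}.$$

Lemma 4.1 gives $\log K\ge(m-1)/2$, so $4M+B\ge0.325m-0.5$. This is at least $m/4$ if $m\ge7$. For $m<7$, the bound $m/4$ follows from $M\ge1$. The upper bound is Theorem 3.1, together with $\delta\le\Delta$. ∎

Theorem 3.4 shows that counting states cannot give such a bound for all archivers. Part (c) of Lemma 4.1 does not even exclude a fixed capacity, since one stored point already has $2m$ possible values. The next theorem excludes it by a different argument.

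**Theorem 4.3** Let $k\ge3$, and let any archiver of finite capacity $(M,B)$ be given. There is a finite problem, with injective $F$ and satisfying (W), on which the event

$$d_H(F(A_l),Y^*)\ge1\quad\text{for infinitely many } l \tag{7}$$

has positive probability under uniform sampling. Moreover, for each $\eta>0$ there is such a problem on which (7) has probability at least $1/2-3\eta$ under independent sampling from a suitable distribution of full support.

*Proof:* We may assume $\eta<1/6$. For $i\ge1$ let $t_i=4^{-i}$ and

$$z_i=(t_i,\,1-2t_i,\,0,\dots,0),\qquad q_i=(2t_i,\,1-t_i,\,1,\dots,1).$$

Then $z_i<q_i$, and $\|q_i-z_j\|=1$ for all $i,j$. For $i<j$, both points of pair $i$ have a larger first and a smaller second component than both points of pair $j$. So different pairs are incomparable.

*Step 1: only the order of the indices matters.* The *support* of a state is the set of indices of its stored points. A move involves at most $M+1$ indices. Colour each $(M+1)$-element index set $I$ by the list of all alert states and all moves whose indices lie in $I$, with each index replaced by its rank in $I$. There are finitely many colours.

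By Ramsey's theorem there is an infinite index set whose $(M+1)$-element subsets all have the same colour. Keep only these indices and renumber them $1,2,\dots$. Every set of at most $M+1$ indices is an initial segment of one with exactly $M+1$. Hence every strictly increasing renaming of indices preserves moves and alertness.

*Step 2: long intervals can take a further index.* Let $T$ be a finite index set containing the support of a state $s$. Call $s$ *$T$-safe* if no alert state can be reached from $s$ by zero or more moves with inputs in $Y_T$.

The *type* of $s$ is its description with indices replaced by their ranks in the support. There are finitely many types. The support cuts the remaining indices into at most $M+1$ intervals, some possibly empty. Let $g(s,T)$ be the vector that counts the elements of $T$ in these intervals.

Suppose that $s,s'$ have the same type and $g(s,T)\le g(s',T')$. Then some strictly increasing map $T\to T'$ takes $s$ to $s'$. By Step 1, if $s$ is not $T$-safe, then $s'$ is not $T'$-safe. So for each type, safety depends only on $g$, and the unsafe vectors form an upward closed set.

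By Dickson's lemma each of these sets has finitely many minimal elements. Let $n_0\ge1$ bound all their entries. Then the following holds:

> (∗) If $s$ is $T$-safe and $j\notin T$ lies in an interval containing at least $n_0$ elements of $T$, then $s$ is $(T\cup\{j\})$-safe.

Indeed, a minimal unsafe vector below $g(s,T\cup\{j\})$ would already be below $g(s,T)$.

*Step 3: two problems that the archiver confuses.* Take $n\ge(M+1)n_0/\eta$, and let $T=\{2,4,\dots,2n\}$ and $J=\{1,3,\dots,2n-1\}$. An interval with fewer than $n_0$ elements of $T$ has at most $n_0$ elements of $J$. By (∗), each $T$-safe state is $(T\cup\{j\})$-safe for all but at most a fraction $\eta$ of the $j\in J$.

Sample $Y_T$ uniformly, and let $\theta$ be the probability that the archiver is alert only finitely often. On this problem an alert archive has Hausdorff distance $1$ from the front. So if $\theta\le1/2$, both claims hold for $Y_T$.

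Let $\theta>1/2$. Almost every trajectory that is alert only finitely often ends in a closed class of $T$-safe states. Hence at some time $l_0\ge1$ the state is $T$-safe with probability at least $\theta-\eta$. By averaging, there is $j\in J$ for which it is $(T\cup\{j\})$-safe with probability at least $\theta-2\eta>0$.

Now consider the problem $Y_T\cup\{q_j\}$, in which $q_j$ is Pareto optimal. From a $(T\cup\{j\})$-safe state the archiver is never alert again, so (7) occurs. Under uniform sampling such a state is reached with positive probability.

For the second claim, draw $q_j$ with probability $\eta/l_0$, and otherwise draw uniformly from $Y_T$. With probability at least $1-\eta$, the first $l_0$ draws avoid $q_j$. So (7) has probability at least $(1-\eta)(\theta-2\eta)\ge1/2-3\eta$. ∎

**Remarks 4.4** (a) Any nonempty archive has $d_H\le1$. So for $k\ge3$, no archiver of fixed capacity can guarantee a Hausdorff accuracy better than the trivial value in [16, Remark 4.2(b)].

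(b) The *nadir point* is the componentwise supremum of $Y^*$. It is known to be harder to compute for $k\ge3$ than for $k=2$ [3]. Its last component is $0$ in the first problem of Step 3 and $1$ in the second. Let each state carry an estimate of this component, and call the state alert if the estimate is at least $1/2$. The same proof shows that no archiver of fixed capacity has, almost surely on all these problems, an error that is eventually below $1/2$.

The finite domains are not the source of the difficulty, at least when all memory is counted in bits. A *finite-state archiver* has $K$ states, each displaying a finite subset of $\mathbb R^k$ in place of $F(A)$. Its transition probabilities depend measurably on the new objective vector, and otherwise only on the state.

**Proposition 4.5** The three bounds of Lemma 4.1 hold for finite-state archivers on the problems in $\mathcal P(\Delta,\delta)$ that have $Q=[0,1]$ and piecewise linear $F$ and satisfy (W). They hold even if the required accuracy is relaxed to $5\Delta/4$. In (b), "resting" refers to uniform sampling on these problems.

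*Proof:* For a point $y$ of (6), let $\Gamma_y$ be the polygon from $y$ via $y+\delta\mathbf 1$ to $\mathbf 1$. Replace a finite problem $Z$ by a map $F$ that starts at $\mathbf 1$ and runs at constant speed down and back along each $\Gamma_y$, $y\in Z$.

Every other point of $\Gamma_y$ is strictly above $y$. So the front is unchanged, and (W) holds. A point of $\Gamma_y$ is either $\ge y+\delta\mathbf 1$, or within $\delta$ of $y$. In the second case, $y$ is on the front or is itself dominated with margin $\delta$. This gives (2).

Call a state alert if it displays a point within $5\Delta/4$ of some $q_\alpha$. Since $\|q_\alpha-z_\beta\|\ge3\Delta$, the two rules on alertness remain valid.

For (b) and (c), let a move on input $y$ be a transition that has positive probability on a subset of $\Gamma_y$ of positive length. The proofs are unchanged.

For (a), call two vectors equivalent if they induce the same map on the states. There are finitely many classes. In the input words, replace $y$ by a word with one vector from each class that meets $\Gamma_y$. In each input used in the proof, every class that meets $F(Q)$ then occurs infinitely often. Fill the positions of a class with the points of a countable dense subset of its preimage in $Q$, using each infinitely often. This gives a generator with the same sequence of states, so the proof applies. ∎

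The automaton of Theorem 3.4, displaying the set $S$ itself, is a finite-state archiver of accuracy $\Delta+h\le5\Delta/4$. So for fixed $k\ge3$ and $\Delta\le1/6$, the optimal number of bits at this accuracy is $\Theta(\log(1/\delta))$ with randomization. Without randomization it is $\Omega(\delta^{-(k-2)})$.

## 5 Outlook: Other Limit Goals

Theorem 3.3 applies to any task, and it has a converse.

**Theorem 5.1** For any task over an alphabet of $L\ge2$ letters, the following quantities agree up to absolute constant factors and an additive term $O(\log L)$:

(i) the least space of a selection program that solves it;

(ii) the least number of bits of a stream automaton that solves it on every recurrent input;

(iii) the least number of bits of a stream automaton that solves it under independent uniform sampling from each nonempty $G\subset U$.

*Proof:* Theorem 3.3 bounds (ii) in terms of (i). Uniform samples are almost surely recurrent, so (iii) is at most (ii).

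Let an automaton as in (iii) have $B$ bits. Form a program on its states, with an edge testing "$g\in G$" for each move on input $g$. Call a state *final for $G$* if no state with a different label can be reached from it along true edges. By Theorem 7.3, for each state $s$ there is a program of space $O(B+\log L)$ that accepts exactly when $s$ is final for $G$. For each $s$ with a nonblank label, attach a copy of this program to $s$ by two edges with opposite tests, and label its accepting nodes with the answer of $s$.

A reachable final state is entered with positive probability, and its label then persists. So the label is acceptable. Conversely, some closed communicating class is reachable. Its labels must all equal one acceptable answer, so its states are final. The program therefore solves the task, in space $O(B+\log L)$. ∎

Thus, as far as memory in the limit is concerned, an arbitrary generator is as good as uniform random search once the archiver may toss coins. We give two further applications.

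**Corollary 5.2** Let $N\ge1$ and $0<h\le1/2$. For each of the following statements there is a randomized archiver of capacity $(N,\,O(Nk\log(1/h)))$ whose archive, for every generator, almost surely becomes a constant set $A_\infty$ with the stated property.

(a) Whenever the problem lies in $\mathcal P(\omega,4h)$,

$$d_H(F(A_\infty),Y^*)\le\inf_{A\subset Q,\ |A|\le N}d_H(F(A),Y^*)+4h+2\omega.$$

The archiver does not depend on $\omega$. Under (W), one can take $\omega\to0$ as $h\to0$.

(b) Fix $\epsilon>4h$. Suppose that $A\subset Q$ has at most $N$ points, and each $y\in Y$ satisfies $F(a)\le y+(\epsilon-4h)\mathbf 1$ for some $a\in A$. Then $|A_\infty|\le|A|$, and each $y\in Y$ satisfies $F(a)<y+\epsilon\mathbf 1$ for some $a\in A_\infty$.

*Proof:* Both tasks below are solved by enumerating the sets $S\subset G$ with $1\le|S|\le N$ and evaluating each by nested scans of $U$. This takes space $O(N\log L)$.

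(a) Select $S$ minimizing $d_H(S,G^*)$. By (5) and (2), $d_H(G^*,Y^*)\le h+\omega$. Rounding $F(A)$ to the grid shows that $d_H(S,G^*)\le d_H(F(A),Y^*)+2h+\omega$ for every competitor $A$. Now use (4) and the triangle inequality. The last assertion is Lemma 2.3.

(b) Select a smallest $S$ such that each $g\in G$ satisfies $g'\le g+(\epsilon-2h)\mathbf 1$ for some $g'\in S$. If there is none with at most $N$ points, select any single point of $G$. Rounding $F(A)$ gives a set with the required property, so $|S|\le|A|$. Passing from $y\in Y$ to $G$, and from $S$ to $F(A_\infty)$, costs less than $h$ each. ∎

## 6 Conclusion and Future Work

Under (W), a prescribed Hausdorff accuracy can be guaranteed with a fixed capacity for two objectives, and cannot be guaranteed for three or more. For a known margin $\delta$ and fixed $k$, deterministic and resting archivers need memory of exact order $\Delta^{-1}\delta^{-(k-2)}$. An archiver that is randomized and keeps its registers moving needs memory only logarithmic in $1/\delta$, although its archive still becomes constant.

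The saving may be paid for in time, since the success probability proved in Lemma 3.2 is exponentially small in $L$. The trade-off between memory and speed under quantitative sampling assumptions remains open. So does the case of generators that can observe the internal state of a randomized archiver.

## 7 Appendix

The following classical results were used.

**Theorem 7.1 (Ramsey)** If the $r$-element subsets of $\mathbb N$ are coloured with finitely many colours, there is an infinite set all of whose $r$-element subsets have the same colour.

**Theorem 7.2 (Dickson)** Every subset of $\mathbb N_0^r$ has finitely many minimal elements in the componentwise order.

**Theorem 7.3 (Immerman [9], Szelepcsényi [18], in branching program form)** Say that a program with marked nodes *accepts* $G$ if a marked node is reachable from the start along edges with true tests. For each such program with $V$ nodes over $L\ge2$ letters, there is one with $(VL)^{O(1)}$ nodes that accepts exactly the sets that the first does not accept.

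## References

[1] D. Angluin, J. Aspnes, Z. Diamadi, M. J. Fischer, and R. Peralta. Computation in networks of passively mobile finite-state sensors. *Distributed Computing*, 18, 2006.

[2] K. Bringmann and T. Friedrich. Convergence of hypervolume-based archiving algorithms I: Effectiveness. In *GECCO*, 2011.

[3] M. Ehrgott and D. Tenfelde-Podehl. Computation of ideal and nadir values and implications for their use in MCDM methods. *European Journal of Operational Research*, 151, 2003.

[4] N. Flammarion, C. Pabbaraju, H. Papazov, M. Stouras, and O. Svensson. Space-efficient language generation in the limit. arXiv:2606.25777, 2026.

[5] R. Guerraoui and E. Ruppert. Names trump malice: Tiny mobile agents can tolerate Byzantine failures. In *ICALP*, 2009.

[6] C. I. Hernández Castellanos and O. Schütze. A bounded archiver for Hausdorff approximations of the Pareto front for multi-objective evolutionary algorithms. *Mathematical and Computational Applications*, 27, 2022.

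[7] A. Herzel, C. Bazgan, S. Ruzika, C. Thielen, and D. Vanderpooten. One-exact approximate Pareto sets. *Journal of Global Optimization*, 80, 2021.

[8] K. Ikeda, H. Kita, and S. Kobayashi. Failure of Pareto-based MOEAs: Does non-dominated really mean near to optimal? In *CEC*, 2001.

[9] N. Immerman. Nondeterministic space is closed under complementation. *SIAM Journal on Computing*, 17, 1988.

[10] J. Knowles and D. Corne. Bounded Pareto archiving: Theory and practice. In *Metaheuristics for Multiobjective Optimisation*. Springer, 2004.

[11] E. Kushilevitz and N. Nisan. *Communication Complexity*. Cambridge University Press, 1997.

[12] M. Laumanns. Stochastic convergence of random search to fixed size Pareto set approximations. arXiv:0711.2949, 2007.

[13] M. Laumanns, L. Thiele, K. Deb, and E. Zitzler. Combining convergence and diversity in evolutionary multiobjective optimization. *Evolutionary Computation*, 10, 2002.

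[14] M. Li, M. López-Ibáñez, and X. Yao. Multi-objective archiving. arXiv:2303.09685, 2023.

[15] S. Sayın. Measuring the quality of discrete representations of efficient sets in multiple objective mathematical programming. *Mathematical Programming*, 87, 2000.

[16] O. Schütze, M. Laumanns, C. A. Coello Coello, M. Dellnitz, and E.-G. Talbi. Convergence of stochastic search algorithms to finite size Pareto set approximations. INRIA Research Report 6063, 2006.

[17] O. Schütze, M. Laumanns, E. Tantar, C. A. Coello Coello, and E.-G. Talbi. Convergence of stochastic search algorithms to gap-free Pareto front approximations. In *GECCO*, 2007. Extended version in *Evolutionary Computation*, 18, 2010.

[18] R. Szelepcsényi. The method of forced enumeration for nondeterministic automata. *Acta Informatica*, 26, 1988.
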